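# Distance Majorization under Arbitrary Penalty Schedules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance majorization minimizes a loss over an intersection of closed convex sets by applying majorization-minimization (MM) steps to a quadratic penalty whose constant is raised during the run. The original convergence theory treats one penalty constant at a time, and later theorems on convergence of the whole sequence restrict how the constant grows. We remove these restrictions for convex problems that are semialgebraic or, more generally, definable in an o-minimal structure. Under every nondecreasing schedule, the length of any stretch of iterates is at most a fixed multiple of its diameter. If the penalties tend to infinity and their reciprocals are not summable, the iterates either tend to infinity in norm or converge to a solution. They converge whenever the solution set is nonempty and bounded. No constraint qualification, uniqueness, or exact solution of subproblems is required. For weakly convex losses we extend the original theorem from the penalized to the constrained problem, and we give a semialgebraic example in which doubling the penalty makes the algorithm cycle.

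## 1 Introduction

Shape-restricted regression, classification, and conic programming all lead to problems of the form

$$\min_{x\in C}\ \ell(x),\qquad C=C_1\cap\dots\cap C_m, \tag{1}$$

where the sets $C_i\subset\mathbb R^p$ are closed and convex and have simple projections $P_{C_i}$. Chi, Zhou, and Lange [10] attack (1) through the penalized loss

$$f_\mu(x)=\ell(x)+\mu q(x),\qquad q(x)=\frac12\sum_{i=1}^m\gamma_i\operatorname{dist}(x,C_i)^2, \tag{2}$$

with positive weights $\gamma_i$ summing to one. Their distance majorization algorithm takes a number of MM steps on $f_\mu$, raises $\mu$, and continues from the current point.

Their main theorem [10, Proposition 2] concerns a fixed $\mu$. It assumes that $\ell$ is continuously differentiable, that $\ell+\frac\kappa2\|\cdot\|^2$ is convex, that $f_\kappa$ is coercive, and that $\mu>\kappa$. It concludes that cluster points are stationary for $f_\mu$ and that the iterates converge if $f_\mu$ has finitely many stationary points. To reach problem (1), they assume that every subproblem is solved exactly. To obtain convergence of these exact solutions, they further assume that $\ell$ is coercive and that (1) has only one solution.

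We analyze the entire sequence of iterates, across all changes of $\mu$. The times of these changes depend on a stopping rule, so we assume no regularity in them. Our main result, Proposition 4, says that for a convex definable problem every nondecreasing schedule gives

$$\sum_{n=a+1}^{b}\|x_n-x_{n-1}\|\le\Lambda\operatorname{diam}\{x_a,\dots,x_b\},$$

with $\Lambda$ independent of the schedule, the starting point, and the indices. When the penalties tend to infinity, a single cluster point forces convergence. When their reciprocals also have infinite sum, the limit solves (1). The proof rests on a length inequality for moving families of nested sets and uses no Łojasiewicz inequality.

Section 2 describes the algorithm and earlier work. Section 3 gives examples that show the reach of the main result and the need for its hypotheses. Section 4 contains the convergence theory, including a result for nonconvex losses, and Section 5 discusses limitations. Two longer arguments are placed in the Appendix.

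## 2 The MM Principle and Penalty Schedules

Throughout, $\ell:\mathbb R^p\to(-\infty,\infty]$ is lower semicontinuous and finite at some point of $C$, and $\ell+\frac\kappa2\|\cdot\|^2$ is convex for some $\kappa\ge0$. We take $\kappa=0$ when $\ell$ is convex. The surrogate

$$g_\mu(y\mid x)=\ell(y)+\frac\mu2\sum_i\gamma_i\|y-P_{C_i}(x)\|^2$$

lies above $f_\mu(y)$ and agrees with it at $y=x$. For $\mu>\kappa$ it is strongly convex with modulus $\mu-\kappa$, and its minimizer is

$$\psi_\mu(x)=\operatorname{prox}_{\ell/\mu}[\bar P(x)],\qquad \bar P=\sum_i\gamma_iP_{C_i}.$$

A *schedule* is a sequence of constants $\mu_n>\kappa$. Given $x_0$, it generates the iterates

$$x_n=\psi_{\mu_n}(x_{n-1}),\qquad n\ge1. \tag{3}$$

The nested loops of [10] correspond to a nondecreasing schedule that is constant on each inner loop.

We need three standard inequalities. Expanding the squares gives

$$g_\mu(z\mid x)=\ell(z)+\mu\big[q(x)+\nabla q(x)^t(z-x)+\tfrac12\|z-x\|^2\big].$$

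Since $q$ is convex, the point $x^+=\psi_\mu(x)$ satisfies

$$f_\mu(x^+)+\frac{\mu-\kappa}2\|x^+-z\|^2\le g_\mu(z\mid x)\le f_\mu(z)+\frac\mu2\|x-z\|^2 \tag{4}$$

for all $z$. The obtuse angle property of projections gives

$$\|\bar P(x)-z\|^2\le\sum_i\gamma_i\|P_{C_i}(x)-z\|^2\le\|x-z\|^2-2q(x),\qquad z\in C. \tag{5}$$

Finally, when $\ell$ is convex, (4) implies

$$\|x^+-z\|\le\|x-z\|\quad\text{whenever}\quad f_\mu(z)\le f_\mu(x^+). \tag{6}$$

### 2.1 Diagonal Methods

For fixed $\mu$ the theory is well developed. Keys, Zhou, and Lange [19] prove convergence in the convex case whenever $f_\mu$ has a minimizer. Łojasiewicz arguments handle the semialgebraic case [1, 19]. Böhm and Daniilidis [6] show that convex proximal gradient sequences are self-contracted, so bounded ones have finite length.

With growing $\mu_n$, iteration (3) is a diagonal method for hierarchical minimization. For such methods, the conditions $\mu_n\to\infty$ and $\sum1/\mu_n=\infty$ drive the distance to a bounded solution set to zero [9, 20, 22]. When solutions are not unique, the standard route to convergence of the iterates is the Attouch–Czarnecki condition [3, 4, 8]. It requires

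$$\sum_n\big[q^\star(u/\mu_n)-\sigma_C(u/\mu_n)\big]<\infty$$

for normals $u$ to $C$ at solutions, where $q^\star$ is the Fenchel conjugate and $\sigma_C$ the support function. Because $q\le\frac12\operatorname{dist}(\cdot,C)^2$, the $n$th term is at least $\|u\|^2/(2\mu_n^2)$. A nonzero normal therefore forces $\sum\mu_n^{-2}<\infty$. This limits the length of the inner loops, so solving the subproblems more accurately can void the guarantee. Other convergence results use special structure, such as strongly convex approximations [2] or the exponential penalty in linear programming [5].

Recent Kurdyka–Łojasiewicz analyses allow nonconvex losses but also restrict the schedule. Xu, Li, and Pong [24] treat a quadratic penalty method with $\mu_n=\Theta(n^r)$, increments $O(n^{r-1})$, and $\frac23<r<1$. Tao [23] treats variable smoothing under a summability condition that covers the power schedules with $\frac12<r\le1$. To our knowledge, convergence under every nondecreasing schedule and a length bound uniform over schedules are both new for convex semialgebraic problems.

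## 3 Examples of Convergence and Its Failure

### Convex Regression

Let $\ell(x)=\frac12\|Ax-b\|^2$ and let the $C_i$ be polyhedra. Convex regression, one of the applications in [10], has this form. The fitted subgradient at an extreme design point can be moved along a ray without changing the fit. Thus $f_\mu$ is not coercive and has infinitely many minimizers, and the theorem of [10] does not apply.

Proposition 4(ii) asks only for minimizers of $f_\mu$ that stay bounded for $\mu\ge\mu_1$. A minimizer $x_\mu$ exists because minimizing $f_\mu$ is a quadratic program bounded below. Comparison with a feasible point bounds $Ax_\mu$ and the residuals $r_i=x_\mu-P_{C_i}(x_\mu)$. Every solution of the linear system

$$Ax=Ax_\mu,\qquad x-r_i\in C_i\quad(1\le i\le m)$$

also minimizes $f_\mu$. This system has a fixed matrix and a bounded right side, so Hoffman's bound [18] supplies a solution of bounded norm. Hence the iterates have finite length under every nondecreasing schedule.

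### Conic Programs

Consider minimizing a linear function over the doubly nonnegative matrices of unit trace that satisfy some further linear equations. If this problem is feasible, its solution set is nonempty and bounded. Proposition 4 then gives convergence, even if there is no strictly feasible point and no Lagrange multiplier.

With an unbounded solution set the iterates can escape. In $\mathbb R^3$ take $\ell(u,v,w)=-u$, $C_1=\{u^2\le vw,\ v\ge0,\ w\ge0\}$, and $C_2=\{v=0\}$. Every feasible point is optimal, but $f_\mu(k,1,k^2)\to-\infty$ as $k\to\infty$. Summing (4) shows that each inner loop drives $f_\mu$ toward its infimum. Sufficiently long loops therefore produce unbounded iterates.

### Two Scalar Problems

If $\ell(x)=\frac12x^2$ and $C_1=C=\mathbb R$, then $x_n=x_0\prod_{i\le n}(1+1/\mu_i)^{-1}$. For $x_0\ne0$ the limit is optimal exactly when $\sum1/\mu_n=\infty$.

If $\ell(x)=-x$ and $C_1=C=\{0\}$, then $x_n=1/\mu_n$. Taking $\mu_n=n$ for even $n$ and $\mu_n=2n$ for odd $n$ gives infinite length. The length bound therefore fails without monotonicity.

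### A Convex Loss That Is Not Definable

Let $C_1=C=\{(w,z):w=0\}\subset\mathbb R^2$, and let $\nu_k\uparrow\infty$ be the penalties of successive inner loops. Put $w_k=1/(1+\nu_k)$ and $\varphi(w)=\frac12w^2-w$. Define $\ell$ as the convex envelope of the function equal to $\varphi(w)$ at the points $(w_k,(-1)^k)$ and $(0,\pm1)$, and equal to $\infty$ elsewhere. These points form a compact set, so $\ell$ is lower semicontinuous.

Strict convexity of $\varphi$ gives $\ell(w,z)\ge\varphi(w)$, with equality for $w>0$ only at the listed points. Thus $(w_k,(-1)^k)$ is the unique minimizer of $f_{\nu_k}$, and long inner loops make the iterates oscillate. This is a simple version of the zigzag paths in [17].

### A Nonconvex Loss That Cycles

Let $C_1=C=\{(w,y,z):w=0\}\subset\mathbb R^3$. On the cube $[-5,5]^3$ take the polynomial loss

$$\ell=-w+8(v^2-w^2)^2+w^2(wz-v)^2,\qquad v=3wz-2y.$$

The Appendix extends it to a semialgebraic loss that satisfies the smoothness, weak convexity, and coercivity assumptions of [10]. Suppose $\mu$ is doubled after each inner loop and the loops are long enough. Then every loop approaches a global minimizer of its subproblem, yet $z$ passes between neighborhoods of $1$ and $-1$ forever. Definability and descent alone therefore cannot give convergence under arbitrary schedules.

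## 4 Convergence Analysis

Fix an o-minimal structure on the real field, and call its sets and functions *definable*. An extended-valued function is definable when its epigraph is. The reader may substitute "semialgebraic" throughout. Larger structures also admit exponentials and logarithms. Definable subsets of $\mathbb R$ are finite unions of points and intervals. Definability is preserved by first-order formulas, and hence by suprema, limits, and derivatives. We use the following standard facts [16].

**Proposition 1.** *(i) Every definable family of nonempty sets has a definable selection. (ii) The finite members of a definable family of sets have bounded cardinality. (iii) For every definable family of functions $\mathbb R\to\mathbb R$, there is an $N$ such that each member is $C^1$ and monotone on each interval left after removing at most $N$ points.*

Applying (iii) to each coordinate shows that a definable family of bounded curves $a:\mathbb R\to\mathbb R^p$ has a constant $V$ such that the total variation of each member satisfies

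$$\operatorname{Var}(a)\le V\operatorname{diam}a(\mathbb R). \tag{7}$$

A *chain* is a nonempty family of nonempty compact subsets of $\mathbb R^p$ that is totally ordered by inclusion. Write $d_H$ for the Hausdorff distance between sets. We compare chains by taking the Hausdorff distance a second time:

$$\eta(\mathcal K,\mathcal K')=\sup_{K\in\mathcal K}\inf_{K'\in\mathcal K'}d_H(K,K'),\qquad \Delta(\mathcal K,\mathcal K')=\max\{\eta(\mathcal K,\mathcal K'),\eta(\mathcal K',\mathcal K)\}.$$

For chains of sublevel sets, $\Delta$ records the shapes of the sets and ignores the function values attached to them.

The next proposition is our main tool. When all the chains coincide, it reduces to the length bound for self-contracted sequences [11, 21]. The cone and net argument that ends its proof is adapted from [11, 12]. The new ingredient is the control of a moving chain.

**Proposition 2.** *Let $x_0,\dots,x_N\in\mathbb R^p$, and let $\mathcal K_1,\dots,\mathcal K_N$ be chains. Suppose that for each $n\ge1$ some $K_n\in\mathcal K_n$ satisfies*

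$$x_n\in K_n,\qquad \|x_n-z\|\le\|x_{n-1}-z\|\quad\text{for all }z\in K_n. \tag{8}$$

*Then, with $c_p$ depending only on $p$,*

$$\sum_{n=1}^N\|x_n-x_{n-1}\|\le c_p\Big[\operatorname{diam}\{x_0,\dots,x_N\}+\sum_{n=2}^N\Delta(\mathcal K_{n-1},\mathcal K_n)\Big].$$

*Proof.* We may assume that the right side is finite. Put $\delta_1=0$, and choose $\delta_i>\Delta(\mathcal K_{i-1},\mathcal K_i)$ for $i\ge2$. Write $e_{n,j}=\sum_{n<i\le j}\delta_i$ and $E=e_{0,N}$, and let $D$ be the diameter. Fix $n<N$.

We first construct sets $L_i\in\mathcal K_i$ for $i>n$ such that

$$L_i\subset K_i,\qquad \operatorname{dist}(x_i,L_i)\le e_{n,i},$$

and, for $i\ge n+2$, every point of $L_i$ lies within $\delta_i$ of $L_{i-1}$. Start with $L_{n+1}=K_{n+1}$. Given $L_{i-1}$, choose $L'\in\mathcal K_i$ with $d_H(L',L_{i-1})\le\delta_i$, and let $L_i$ be the smaller of $L'$ and $K_i$. Only the distance bound needs checking. It is trivial if $L_i=K_i$. Otherwise $L_i=L'\subset K_i$, and (8) gives

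$$\operatorname{dist}(x_i,L')\le\operatorname{dist}(x_{i-1},L')\le e_{n,i-1}+\delta_i.$$

Next we claim that for $n<k\le j\le N$ there is a point $z$ with

$$\|z-x_j\|\le2e_{n,j},\qquad \|x_k-z\|\le\|x_n-z\|+2e_{n,k}. \tag{9}$$

Let $z_j$ be a point of $L_j$ nearest to $x_j$. Working backward, choose $z_{i-1}\in L_{i-1}$ within $\delta_i$ of $z_i$ for $i\ge n+2$, and put $z_n=z_{n+1}$. Since $z_i\in K_i$, condition (8) yields $\|x_i-z_i\|\le\|x_{i-1}-z_{i-1}\|+\delta_i$. Therefore

$$\|x_k-z_k\|\le\|x_n-z_n\|+e_{n,k}\le\|x_n-z_k\|+2e_{n,k}.$$

Also $\|z_k-x_j\|\le e_{k,j}+e_{n,j}$, so $z=z_k$ satisfies (9). The case $k=n+1$ and the triangle inequality give

$$\|x_{n+1}-x_n\|\le2\|x_j-x_n\|+6e_{n,j}\qquad(j>n). \tag{10}$$

Call an index $j>n$ *far* if $\|x_j-x_n\|>12p\,e_{n,j}$, and in that case let $u_j$ be the unit vector along $x_j-x_n$. For far indices $k<j$, take $z$ from (9). The first inequality in (9) shows that $z\ne x_n$ and that the unit vector $u$ along $z-x_n$ satisfies

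$$\|u-u_j\|\le\frac{2\|z-x_j\|}{\|x_j-x_n\|}\le\frac1{3p}.$$

The second gives $u^t(x_k-x_n)\ge\|z-x_n\|-\|z-x_k\|\ge-2e_{n,k}$, whence $u^tu_k\ge-1/(6p)$. It follows that $u_j^tu_k\ge-1/(2p)$.

If there are far indices, let $w$ be the point of least norm in the convex hull of the $u_j$. By Carathéodory's theorem, $w$ is a convex combination of at most $p+1$ of them, with weights $\alpha_i$. Since $\sum\alpha_i^2\ge1/(p+1)$,

$$\|w\|^2\ge\sum_i\alpha_i^2-\frac1{2p}\Big(1-\sum_i\alpha_i^2\Big)\ge\frac1{2(p+1)}=:c^2.$$

Minimality gives $u_j^tw/\|w\|\ge\|w\|\ge c$ for every far $j$. Fix a finite $c/2$-net $\Theta$ of the unit sphere, depending only on $p$. Choose $\theta_n\in\Theta$ within $c/2$ of $w/\|w\|$, or arbitrarily if no index is far. Then

$$\theta_n^t(x_j-x_n)\ge\frac c2\|x_j-x_n\|-24p\,e_{n,j}\qquad(j>n). \tag{11}$$

For far $j$ this follows from the choice of $\theta_n$. For the other indices it follows from the Cauchy–Schwarz inequality.

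Finally, fix $\theta\in\Theta$. List the indices $n<N$ with $\theta_n=\theta$ as $n_1<\dots<n_r$, and put $n_{r+1}=N$. When (11) is summed over the pairs $(n_i,n_{i+1})$, its left side telescopes to at most $D$, and the terms $e_{n_i,n_{i+1}}$ add to at most $E$. Combining this with (10) gives

$$\sum_{i=1}^r\|x_{n_i+1}-x_{n_i}\|\le\frac4c(D+24pE)+6E.$$

Sum over $\Theta$ and let each $\delta_i$ decrease to $\Delta(\mathcal K_{i-1},\mathcal K_i)$. This proves the result with $c_p=|\Theta|(96p/c+6)$. ∎

We now bound the motion of the chains that arise from (2). For a closed ball $B$ and $t\in\mathbb R$, define

$$K(t,y)=\{z\in B:f_t(z)\le f_t(y)\},\qquad \mathcal K(t)=\{K(t,y):y\in B\}.$$

Lower semicontinuity makes $\mathcal K(t)$ a chain. Daniilidis and Drusvyatskiy [13] control the motion of a single definable set. We need to control all the sublevel sets at once.

**Proposition 3.** *If $\ell$ and the $C_i$ are definable, there is a constant $W$ such that*

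$$\sum_n\Delta[\mathcal K(t_{n-1}),\mathcal K(t_n)]\le WR$$

*for every ball $B$ of radius $R$ and every nondecreasing sequence $t_n$.*

*Proof.* All selections below are made definably in $t$, in an increment $h\in\mathbb R$, and in the center and radius of $B$. Select $y_h(t)\in B$ so that $A_h(t)=K(t,y_h(t))$ satisfies

$$\inf_{K'\in\mathcal K(t+h)}d_H[A_h(t),K']\ge\tfrac12\,\eta[\mathcal K(t),\mathcal K(t+h)].$$

Then select points $a_h^\pm(t)\in A_h(t)$ farthest from $A_h(t\pm h)$. We obtain

$$\begin{aligned}
\tfrac12\,\eta[\mathcal K(t),\mathcal K(t+h)]&\le d_H[A_h(t),A_h(t+h)]\\
&=\max\big\{\operatorname{dist}[a_h^+(t),A_h(t+h)],\ \operatorname{dist}[a_h^-(t+h),A_h(t)]\big\}\\
&\le\|a_h^+(t+h)-a_h^+(t)\|+\|a_h^-(t+h)-a_h^-(t)\|.
\end{aligned}$$

By (7), the curves $a_h^\pm$ have variation at most $2VR$, with $V$ independent of $h$ and $B$. Any curve of bounded variation satisfies $\int\|a(t+h)-a(t)\|\,dt\le|h|\operatorname{Var}(a)$. Write $d(s,t)=\Delta[\mathcal K(s),\mathcal K(t)]$. Using both signs of $h$, we find

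$$\int_{\mathbb R}d(t,t+h)\,dt\le16VR|h|. \tag{12}$$

The function $d$ is a definable pseudometric bounded by $2R$, so the limits $\lim_{h\downarrow0}d(t,t\pm h)$ exist. Let $Z$ be the set of $t$ where one of them is positive. Fatou's lemma and (12) show that $Z$ has measure zero. Being definable, it is finite, and its cardinality has a bound $N$ independent of $B$.

Suppose $s<t$ both lie outside $Z$, and let $h>0$ be small. For $u\in[s,s+h)$, apply the triangle inequality along $s,u,u+h,\dots,u+Jh,t$, where $u+Jh\in[t,t+h)$. The first and last terms tend to zero with $h$, uniformly in $u$. Averaging over $u$ gives

$$d(s,t)\le\frac1h\int_s^td(u,u+h)\,du+o(1)\qquad(h\downarrow0).$$

By (12), any finite collection of steps $[t_{n-1},t_n]$ with both endpoints outside $Z$ contributes at most $16VR$. At most $2N$ nondegenerate steps have an endpoint in $Z$, and each contributes at most $2R$. Take $W=16V+4N$. ∎

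For the main result we assume that (a) $\ell$ is convex, (b) $\ell$ and the $C_i$ are definable, and (c) $0<\mu_1\le\mu_2\le\cdots$. The loss need not be differentiable, finite, or coercive. Section 3 shows that the result fails if any one of (a), (b), (c) is dropped.

**Proposition 4.** *Under assumptions (a) through (c), there are constants $\Lambda$ and $\Lambda'$, independent of the starting point and the schedule, for which the iterates (3) have the following properties.*

*(i) For all indices $a\le b$,*

$$\sum_{n=a+1}^b\|x_n-x_{n-1}\|\le\Lambda\operatorname{diam}\{x_a,\dots,x_b\}.$$

*(ii) With the distance to the empty set taken to be infinite,*

$$\sum_{n=1}^\infty\|x_n-x_{n-1}\|\le\Lambda'\sup_n\operatorname{dist}(x_0,\arg\min f_{\mu_n}).$$

*(iii) If $\mu_n\to\infty$, then either $\|x_n\|\to\infty$, or the iterates have finite length and converge to a point of $C$. The second alternative holds whenever the solution set of (1) is nonempty and bounded.*

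*(iv) In the second alternative, the limit solves (1) if $\sum1/\mu_n=\infty$ or, more generally, if $\liminf\mu_n\|x_n-x_{n-1}\|=0$.*

*Proof.* Put $S_n=\{z:f_{\mu_n}(z)\le f_{\mu_n}(x_n)\}$. For (i), let $B$ have center $x_a$ and radius $\operatorname{diam}\{x_a,\dots,x_b\}$. By (6), the sets $K_n=S_n\cap B\in\mathcal K(\mu_n)$ satisfy (8) for $a<n\le b$. Propositions 2 and 3 give (i) with $\Lambda=c_p(1+W)$.

For (ii) we compare the iterates with a path of minimizers, an idea that goes back at least to [2]. There is a constant $\Gamma$ with the following *confinement property*. If a closed ball $B$ of radius $R$ contains $x_a$ and meets $S_n$ for $a<n\le b$, then $x_a,\dots,x_b$ lie within $\Gamma R$ of its center.

To see this, select a minimizer $z(t)$ of $f_t$ over $B$, definably in $t$ and $B$. By (7), its variation is at most $2V'R$, with $V'$ independent of $B$. Since $B$ meets $S_n$, we have $z(\mu_n)\in S_n$, and (6) gives

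$$\|x_n-z(\mu_n)\|\le\|x_{n-1}-z(\mu_n)\|.$$

Induction and (c) yield $\|x_n-z(\mu_n)\|\le2R+2V'R$, so $\Gamma=3+2V'$ works. If the supremum in (ii) is finite, apply confinement to the ball of that radius about $x_0$. Part (i) then gives (ii) with $\Lambda'=2\Gamma\Lambda$.

Now let $\mu_n\to\infty$. Proposition 6 in the Appendix shows, from (6) and confinement, that the iterates are bounded if they have a bounded subsequence. In that case (i) gives finite length and a limit $x_\infty$. For every $z\in C$ with $\ell(z)<\infty$, inequality (4) implies

$$\ell(x_n)+\mu_nq(x_n)\le\ell(z)+\frac{\mu_n}2\|x_n-x_{n-1}\|\big(\|x_n-z\|+\|x_{n-1}-z\|\big). \tag{13}$$

The loss is bounded below on bounded sets. Dividing (13) by $\mu_n$ therefore shows that $q(x_\infty)=0$, so $x_\infty\in C$.

Suppose the solution set is nonempty and bounded, with optimal value $\ell^*$. Choose a sphere that encloses this set without touching it. The intersections of the sphere with the sets $\{f_\mu\le\ell^*\}$ are compact, decrease as $\mu$ grows, and have no common point. They are therefore empty for large $\mu$. The convex set $\{f_\mu\le\ell^*\}$ contains the solutions, so it then lies inside the sphere. Thus $f_\mu$ attains its minimum there, and (ii) applies to a tail of the sequence. This completes (iii).

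For (iv), finite length and $\sum1/\mu_n=\infty$ force $\liminf\mu_n\|x_n-x_{n-1}\|=0$. Along a subsequence attaining this limit, (13) and lower semicontinuity give $\ell(x_\infty)\le\ell(z)$. ∎

The coefficients of the problem can be carried as extra parameters in every selection above. The same $\Lambda$ and $\Lambda'$ therefore serve an entire definable family of convex problems, such as all semidefinite programs of a given size.

The proofs of (i), (ii), and the alternative between escape and finite length use the algorithm only through (6). That inequality persists when $x^+$ is the limit of an inner loop started at $x$. Consequently, exact subproblem solutions produced by warm starts converge whenever they have a cluster point. Their limit is optimal, since $f_\mu(x^+)\le\ell(z)$ for all feasible $z$. For convex definable problems, this removes the uniqueness and coercivity assumptions from the convergence claim that follows Proposition 3 of [10].

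We turn to nonconvex losses. The cycling example shows that some restriction on the stationary set is needed here. Call $x\in C$ *stationary for (1)* if

$$\ell(z)\ge\ell(x)-\frac\kappa2\|z-x\|^2\qquad\text{for all }z\in C.$$

For differentiable $\ell$, this is the usual condition $\nabla\ell(x)^t(z-x)\ge0$. The next result transfers the conclusions of [10, Proposition 2] to problem (1). It assumes neither definability nor a monotone schedule. Its proof combines the Moreau envelope technique of [14] with a level-crossing argument familiar from stochastic approximation [15].

**Proposition 5.** *Suppose that $\ell$ is finite on $\mathbb R^p$ and coercive on $C$, and that its values at the stationary points of (1) contain no nondegenerate interval. Let $\mu_n\to\infty$ and $\sum1/\mu_n=\infty$. Then either $\|x_n\|\to\infty$, which is impossible if $C$ is bounded, or the iterates are bounded and their cluster points form a connected set of stationary points. In the latter case the iterates converge if there are at most countably many stationary points. If there is only one, it is the global solution.*

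*Proof.* Let $s$ be a subgradient of $\ell$ at $\bar P(x)$. Comparing the surrogate at $x^+=\psi_\mu(x)$ and at $\bar P(x)$ gives $\|x^+-\bar P(x)\|\le2\|s\|/(\mu-\kappa)$. Hence, uniformly on bounded sets,

$$x^+=\bar P(x)+O(1/\mu)\qquad(\mu\to\infty). \tag{14}$$

Fix $\rho>\kappa$, and put $M(x)=\min_{z\in C}[\ell(z)+\frac\rho2\|z-x\|^2]$, with minimizer $\hat x$. Both $M$ and $\hat x$ are continuous in $x$, and $M$ is coercive. A point is stationary exactly when $\hat x=x$, and then $M(x)=\ell(x)$. Using $\hat x$ as a trial point for $M(x^+)$, and taking $z=\hat x$ in (4) and (5), we obtain

$$\frac\mu\rho[M(x^+)-M(x)]\le\ell(\hat x)-\ell(x^+)+\frac\kappa2\|x^+-\hat x\|^2-\mu q(x). \tag{15}$$

On bounded sets this implies

$$M(x^+)\le M(x)-\rho q(x)+O(1/\mu). \tag{16}$$

Moreover, if a compact set $Q$ contains no stationary point, there is a $\beta>0$ such that

$$M(x^+)\le M(x)-\beta/\mu\qquad\text{for }x\in Q\text{ and all large }\mu. \tag{17}$$

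To verify (17), let $\mu\to\infty$ along a sequence of points tending to $x\in Q$. If $x\notin C$, the right side of (15) tends to $-\infty$. If $x\in C$, then (14) and $M(x)\le\ell(x)$ bound its upper limit by $-\frac{\rho-\kappa}2\|x-\hat x\|^2<0$. Compactness now gives $\beta$.

Assume the iterates have a bounded subsequence, so that $M_*=\liminf M(x_n)$ is finite. Choose $b>M_*$ that is not a stationary value. For small $\tau>0$, the compact set $\{b-\tau\le M\le b\}$ contains no stationary point. Use (17) on this set and (16) below it. For large $n$, the inequality $M(x_{n-1})\le b$ then implies $M(x_n)\le b$. Since $b$ can be taken arbitrarily close to $M_*$, we conclude that $M(x_n)\to M_*$ and that the iterates are bounded.

Now (16) gives $q(x_n)\to0$, and (14) gives $\|x_n-x_{n-1}\|\to0$. The cluster set is therefore a connected subset of $C$. Suppose one of its points $y$ is not stationary. Choose a closed ball $Q$ of radius $2r$ about $y$ that contains no stationary point. By (5) and (14), there is an $A>0$ such that

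$$\|x_i-y\|\le\|x_{i-1}-y\|+A/\mu_i$$

for large $i$. Take a large $n$ with $\|x_n-y\|\le r$, and let $j$ be the first index with $\sum_{n<i\le j}1/\mu_i>r/A$. Then $x_n,\dots,x_{j-1}\in Q$, and (17) gives $M(x_j)\le M(x_n)-\beta r/A$. This contradicts the convergence of $M(x_n)$. Thus all cluster points are stationary. The last two claims follow because a countable connected subset of $\mathbb R^p$ is a point, and because a global solution exists and is stationary.

Finally, suppose $C$ is bounded and fix $z\in C$. The function $\sqrt q$ is convex and vanishes exactly on $C$, so outside a ball it dominates a positive multiple of $\|x-z\|$. By (5), $\|\bar P(x)-z\|\le\lambda\|x-z\|+R$ for some $\lambda<1$ and $R\ge1$. The map $\operatorname{prox}_{\ell/\mu}$ has Lipschitz constant $\mu/(\mu-\kappa)$ and moves $z$ by $O(1/\mu)$. Hence $\|x_n-z\|\le\frac{1+\lambda}2\|x_{n-1}-z\|+2R$ for large $n$, and the iterates are bounded. ∎

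The hypothesis on stationary values is automatic when the stationary points are countable or $\ell$ is convex. It also holds for definable data, which have finitely many stationary values [7].

## 5 Discussion

Chi, Zhou, and Lange ask how fast the penalty should be increased. For convex definable problems, Proposition 4 settles the part of this question that concerns convergence. No nondecreasing schedule can make bounded iterates oscillate, and no inner loop is too long. When $\mu_n\to\infty$, the condition $\sum1/\mu_n=\infty$ guarantees an optimal limit, and the first scalar example shows that no weaker condition on the schedule alone does so. Part (iv) also justifies an adaptive rule. One may end the loop with penalty $\nu_k$ when a step is shorter than $\tau_k$, provided $\nu_k\to\infty$ and $\nu_k\tau_k\to0$.

The length bound tolerates summable corrections. Suppose $x_n=\psi_{\mu_n}(x_{n-1}+\xi_n)$. Translate the $n$th iterate and the $n$th chain by $-(\xi_1+\dots+\xi_n)$ before applying Proposition 2. Proposition 4(i) then holds with $(2c_p+1)\sum_{a<n\le b}\|\xi_n\|$ added to its right side. This covers quasi-Newton extrapolation with a summable budget, but not the unrestricted acceleration used in [10].

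Our constants grow rapidly with the dimension, and the argument gives no rate for $\|x_n-x_\infty\|$. It also relies on Euclidean geometry, so the Bregman and $\ell_1$ variants of distance majorization are not covered. Finally, we do not know whether bounded iterates of a convex definable problem must converge when the penalties tend to infinity without being monotone.

## Appendix

### A Cluster Point Forces Boundedness

**Proposition 6.** *Under assumptions (a) through (c), if $\mu_n\to\infty$ and the iterates have a bounded subsequence, then they are bounded.*

*Proof.* For $t>0$ define

$$\Phi_t(x)=\sup_S\,[\operatorname{dist}(0,S)-\operatorname{dist}(x,S)],$$

where $S$ ranges over the nonempty sublevel sets of $f_t$. This function is definable in $(t,x)$, is $1$-Lipschitz in $x$, and vanishes at $x=0$. Convexity of the distance functions gives $\Phi_t(\lambda x)\ge\lambda\Phi_t(x)$ for $0\le\lambda\le1$. Each sublevel set of $f_{\mu_n}$ either contains $x_n$ or is contained in $S_n$. Hence (6) gives

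$$\Phi_{\mu_n}(x_n)\ge\Phi_{\mu_n}(x_{n-1}),\qquad \Phi_{\mu_n}(x_n)\ge\operatorname{dist}(0,S_n). \tag{18}$$

We claim that there are a $T$ and an integrable function $\omega\ge0$ on $[T,\infty)$ such that

$$\Phi_s(x)-\Phi_t(x)\le(1+\|x\|)\int_s^t\omega(u)\,du\qquad(T\le s\le t,\ x\in\mathbb R^p). \tag{19}$$

First, the functions $t\mapsto\Phi_t(x)$ are all continuous on a common half-line. Otherwise, for every large $t$ we could definably select $x(t)$ such that $s\mapsto\Phi_s[x(t)]$ is discontinuous at $s=t$. But $x(t)$ and $\Phi_t[x(t)]$ are continuous for large $t$, and

$$|\Phi_s[x(t)]-\Phi_t[x(t)]|\le\|x(s)-x(t)\|+|\Phi_s[x(s)]-\Phi_t[x(t)]|.$$

The right side tends to zero as $s\to t$, a contradiction.

By definability, the right derivative $\partial_t^+\Phi_t(x)$ exists in $[-\infty,\infty]$. Put

$$\omega(t)=\sup_x\frac{-\partial_t^+\Phi_t(x)}{1+\|x\|}\in[0,\infty].$$

Definably select a new curve $x(t)$ at which this ratio is at least $\frac12\min\{\omega(t),1\}$. If $\|x(t)\|$ is eventually nondecreasing, set $r(t)=1+\|x(t)\|$. Otherwise $x(t)$ is eventually bounded, and we set $r(t)=1$. In both cases $r$ is eventually nondecreasing and satisfies $r(t)\le1+\|x(t)\|$. The definable functions

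$$\theta(t)=\frac{x(t)}{r(t)},\qquad \phi(t)=\frac{\Phi_t[x(t)]}{r(t)}$$

are bounded for large $t$, so their derivatives are integrable near infinity.

For large $t$ and $h>0$, take $\lambda=r(t)/r(t+h)\le1$. The Lipschitz and scaling properties of $\Phi$ give

$$\begin{aligned}
\Phi_{t+h}[x(t)]&\ge\Phi_{t+h}[\lambda x(t+h)]-r(t)\|\theta(t+h)-\theta(t)\|\\
&\ge r(t)\big[\phi(t+h)-\|\theta(t+h)-\theta(t)\|\big].
\end{aligned}$$

Subtract $\Phi_t[x(t)]=r(t)\phi(t)$, divide by $h$, and let $h\downarrow0$. The result is

$$\tfrac12\min\{\omega(t),1\}\le|\phi'(t)|+\|\theta'(t)\|.$$

Thus the definable set $\{\omega\ge1\}$ contains no half-line and is bounded, and $\omega$ is integrable near infinity. For $T$ large, each function $t\mapsto\Phi_t(x)$ is continuous and piecewise $C^1$ on $[T,\infty)$. Integration proves (19).

Now suppose $\|x_n\|\le R_0$ infinitely often. Take two such indices $a<b$ with $\mu_a\ge T$ and $\int_{\mu_a}^\infty\omega\le1/(2\Gamma)$, where $\Gamma$ is the confinement constant. Put $X=\max_{a\le n\le b}\|x_n\|$. For $a<n\le b$, apply (19) and (18) alternately from index $n$ to index $b$. This gives

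$$\operatorname{dist}(0,S_n)\le\Phi_{\mu_n}(x_n)\le\Phi_{\mu_b}(x_b)+\frac{1+X}{2\Gamma}\le R_0+\frac{1+X}{2\Gamma}=:R.$$

The ball of radius $R$ about the origin contains $x_a$ and meets each of these sets $S_n$. Confinement yields $X\le\Gamma R=\Gamma R_0+(1+X)/2$, so $X\le2\Gamma R_0+1$. Since $b$ can be arbitrarily large, the iterates are bounded. ∎

### Verification of the Cycling Example

Write $x=(w,y,z)$ and

$$v=3wz-2y,\qquad h(x)=8(v^2-w^2)^2+w^2(wz-v)^2.$$

Let $Q=[-5,5]^3$. Take a compactly supported semialgebraic $C^2$ function $\chi:\mathbb R^3\to[0,1]$ equal to $1$ on $Q$, and define

$$\ell(x)=-w+\chi(x)h(x)+\operatorname{dist}(x,Q)^2.$$

This loss is semialgebraic and coercive, and its gradient has a Lipschitz constant $\kappa$. Let $\mu>\max\{\kappa,20\}$ and $\epsilon=1/\mu$. For the constraint $w=0$,

$$f_\mu(x)+\frac\epsilon2=\frac\mu2(w-\epsilon)^2+\chi(x)h(x)+\operatorname{dist}(x,Q)^2.$$

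The global minimizers are therefore $x_\mu^\pm=(\epsilon,\pm\epsilon,\pm1)$.

On the half-space $w>0$, use the smooth coordinates $(w,t,z)$ with $t=v/w$. Then

$$h=w^4H(t,z),\qquad H(t,z)=8(t^2-1)^2+(z-t)^2.$$

The stationary points of $H$ satisfy $z=t\in\{-1,0,1\}$. Hence $x_\mu^-$ is the only stationary point of $f_\mu$ in the interior of $Q$ with $w>0$ and $t<0$.

Consider the sublevel set $G=\{f_\mu+\epsilon/2\le5\epsilon^4\}$. On $G\cap Q$ we have $|w-\epsilon|\le\sqrt{10}\,\epsilon^{5/2}<0.04\,\epsilon$. This gives $w^4\ge\frac56\epsilon^4$ and $H\le6$, and consequently

$$0<|t|<\tfrac32,\qquad |z|<4,\qquad |y|<1.$$

So $G$ misses the boundary of $Q$, and $G^-=G\cap Q\cap\{v<0\}$ is compact and relatively open in $G$. The surrogate is convex and majorizes $f_\mu$, so the entire segment from a point of $G$ to its MM update lies in $G$. An inner loop started in $G^-$ therefore stays there. Its cluster points are stationary by [10, Proposition 2], so it converges to $x_\mu^-$.

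Now start an inner loop near $x_{\mu/2}^+=(2\epsilon,2\epsilon,1)$. The update depends only on the projection onto $C$, so we may replace the first coordinate of the starting point by $\epsilon$. At $(\epsilon,2\epsilon,1)$ we have $t=-1$ and $H=4$, so this point is interior to $G^-$. Thus every loop with penalty $\mu$ started sufficiently near $x_{\mu/2}^+$ converges to $x_\mu^-$. Since $h$ is invariant under $(y,z)\mapsto(-y,-z)$, the same argument applies with the signs exchanged.

Start at $x_{\mu/2}^+$, and double the penalty whenever the current loop has come sufficiently near its limit. Each loop is finite, and the last coordinates at the ends of the loops are alternately below $-\frac12$ and above $\frac12$. The loops can be lengthened so that $\sum1/\mu_n=\infty$. The iterates are bounded and do not converge.
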